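# A SHORT PROOF THAT MARGINAL ALLOCATION IS OPTIMAL IN NETWORKS WITH MULTIPLE SOURCES AND SINKS

Claude

*Autonomous unpublished manuscript*

Federgruen and Groenevelt showed that marginal allocation finds a best integer supply vector in a capacitated network with several sinks, provided the vectors are ranked by a complete order with two concavity properties. We give a self-contained proof that consists of one cut inequality and one induction. It uses neither submodularity nor an exchange property. The same induction covers integer polymatroids and, when the two concavity properties also hold in strict form, shows that local optima are global.

---

The augmenting path method of Ford and Fulkerson (1962) builds a maximal flow by sending one unit after another from a source to a sink. When there are several sinks, one must also decide which of them receives the next unit. *Marginal allocation* gives it to the most preferred sink that can still accept it, and stops when no unit can be added without loss. Federgruen and Groenevelt (1986a, Theorem 1) proved that this rule yields an optimal integer supply vector for every complete order with the concavity properties (R1) and (R2) stated below. Their theorem includes separable concave objectives, as well as integer versions of the lexicographic objectives of Megiddo (1974) and Fujishige (1980).

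We prove the theorem, under the same hypotheses, by comparing the output of the algorithm directly with an arbitrary feasible vector. The network enters only through the cut left by the labeling procedure. The comparison is a single induction, which also handles the stopping rule.

The original derivation rests on three results proved elsewhere. The feasible supply vectors are described by a system of minimum cut inequalities (Megiddo, Lemma 4.1). The right-hand sides of this system form a submodular rank function (Megiddo, Lemma 3.2). Marginal allocation is optimal on the resulting polymatroid (Federgruen and Groenevelt 1986b, Theorem 2). Our proof assumes none of these.

The customary way to verify a greedy algorithm directly is an exchange argument, which alters an optimal solution until it agrees with the greedy one. See Schrijver (2003, Theorem 40.1) for matroids, and Murota and Shioura (2023, Theorem 3.1) for an ordinal version. In the present model, that approach must show that an optimal flow can be rerouted from one sink to another, and that the sink giving up a unit was available to the algorithm. A further argument is needed at termination. We avoid these steps because the intermediate vectors in our comparison need not be feasible.

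Both of our ingredients have classical antecedents. Lemma 1 is a form of the augmentation property of polymatroids (Edmonds 1970), and its proof is the cut argument of Ford and Fulkerson. The idea of comparing a greedy solution with a competitor, element by element, belongs to the theory of Rado (1957), Gale (1968) and Edmonds (1971). Closest to our induction is Lemma 2.2 of Conforti and Cornuéjols (1984), restated as Lemma 20 of Rajaraman and Vaze (2018). It lists any base of a matroid against the greedy sequence so that each element was available at its step and common elements keep their places. What we add is the observation that keeping common units in place supplies exactly the side condition in (R2). This leads to an induction hypothesis that works without a numerical objective, and that allows repeated units and early stopping.

Section 1 states the model and the theorem. Section 2 contains the proof and justifies the augmenting path implementation. Section 3, which the main proof does not need, treats polymatroids and local optima.

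## 1. Model and Algorithm

Consider a finite directed network $(N,E)$ with disjoint sets $S$ of sources and $T$ of sinks. Arc $(i,j)$ has capacity $u_{ij}\in\mathbf N=\{0,1,2,\dots\}$, and the net outflow of source $i$ must lie between $0$ and $b_i$. Since flows are integer, we may round $b_i$ down. As usual, we add a node $s$ and an arc of capacity $b_i$ from $s$ to each $i\in S$, and regard $s$ as the only source.

A *flow* is an integer vector $x$ with $0\le x_{ij}\le u_{ij}$ whose net inflow is nonnegative at every sink and zero at every node outside $T\cup\{s\}$. The net inflows at the sinks form its *supply vector*. Let $Z\subset\mathbf N^T$ be the set of all supply vectors, whose members we call *feasible*. This set is finite and contains $0$.

We write $e^j$ for the $j$th unit vector, $y(A)=\sum_{j\in A}y_j$ and $|y|=y(T)$. The componentwise positive part of $y$ is $y^+$.

The objective is a complete order $\ge_R$ on $\mathbf N^T$. That is, the relation is transitive, any two vectors are comparable, and ties are allowed. Its strict part is $>_R$. We assume that for all $z,a\in\mathbf N^T$ and $j,t\in T$:

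**(R1)** $z+e^j\le_R z$ implies $z+e^j+a\le_R z+a$.

**(R2)** $z+e^j\le_R z+e^t$ and $a_t=0$ imply $z+e^j+a\le_R z+e^t+a$.

These are the conditions of Federgruen and Groenevelt (1986a), with the larger of their two vectors written as $z+a$.

**Algorithm I (Marginal Allocation):**

1. Set $z:=0$.
2. Among the sinks $t$ with $z+e^t\in Z$, choose one for which $z+e^t$ is best. Break ties arbitrarily.
3. If there is no such sink, or if $z+e^t<_R z$, stop.
4. Set $z:=z+e^t$ and return to Step 2.

The algorithm terminates because $Z$ is finite. The original version also stops when $|z|$ reaches the minimum capacity of a cut separating $T$ from $s$. No further unit is feasible at that point, so Step 3 already includes this test.

**Theorem 1** (Federgruen and Groenevelt). *If the complete order $\ge_R$ satisfies (R1) and (R2), then the output $z$ of Algorithm I satisfies $z\ge_R y$ for all $y\in Z$.*

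## 2. Proof of Optimality

The following lemma is all we need to know about the network.

**Lemma 1.** *Let $y,z\in Z$, and let $w\in\mathbf N^T$ satisfy $w\ge z$ and $|w|<|y|$. Then some sink $j$ has $w_j<y_j$ and $z+e^j\in Z$.*

**Proof.** Take a flow $x$ with supply vector $z$. Label every node that can be reached from $s$ by a path that uses unsaturated arcs forward and arcs with positive flow backward. If sink $j$ is labeled, sending one unit along such a simple path shows that $z+e^j\in Z$.

Let $U$ be the set of unlabeled sinks. For any flow, the total supply to $U$ equals the net flow into the set of unlabeled nodes. No flow makes this quantity larger than $x$ does, because $x$ saturates every arc entering that set and vanishes on every arc leaving it. Hence

$$y(U)\le z(U). \tag{1}$$

Thus $y(U)\le w(U)$, whereas $y(T)>w(T)$. Some labeled sink $j$ therefore has $w_j<y_j$. ∎

The idea of the main proof is to stop the algorithm after $k$ steps and complete its current vector with units that a competitor $y$ has in excess. *Every* such completion turns out to be at least as good as $y$.

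**Proof of Theorem 1.** Let $0=z^0,z^1,\dots,z^m$ be the successive vectors of the algorithm, and put $z^k=z^m$ for $k>m$. Steps 2 and 3 give, for every $k\ge0$,

$$z^k\le_R z^{k+1},\qquad\text{and}\qquad z^k+e^j\le_R z^{k+1}\ \text{ whenever } z^k+e^j\in Z. \tag{2}$$

Fix $y\in Z$ and let $n=|y|$. We show by induction on $k=0,\dots,n$ that

$$y\le_R z^k+a\quad\text{for all } a\in\mathbf N^T \text{ with } a\le (y-z^k)^+ \text{ and } |a|=n-k. \tag{3}$$

The case $k=n$, $a=0$ proves the theorem, since it gives $y\le_R z^n\le_R z^m$.

For $k=0$, the only admissible $a$ is $y$ itself. Assume (3) for some $k<n$, and let $a$ be admissible for $k+1$. Write $z=z^k$. Since $a\le(y-z^{k+1})^+\le(y-z)^+$, the induction hypothesis applies to $a+e^j$ whenever $z_j+a_j<y_j$. Thus

$$y\le_R z+e^j+a\quad\text{for every } j \text{ with } z_j+a_j<y_j. \tag{4}$$

Suppose first that $z^{k+1}=z+e^t$ with $a_t>0$. Admissibility of $a$ gives $a_t\le y_t-z_t-1$. So (4) holds for $j=t$, and it reads $y\le_R z^{k+1}+a$.

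Otherwise, either $z^{k+1}=z$, or $z^{k+1}=z+e^t$ with $a_t=0$. Since $|z+a|\le k+(n-k-1)<|y|$, Lemma 1 with $w=z+a$ provides a sink $j$ with $z_j+a_j<y_j$ and $z+e^j\in Z$. By (2), $z+e^j\le_R z^{k+1}$. We may add $a$ to both sides, by (R1) in the first alternative and by (R2) in the second. Together with (4), this gives

$$y\le_R z+e^j+a\le_R z^{k+1}+a.\qquad ∎$$

The proof also justifies the augmenting path implementation (Algorithm II of Federgruen and Groenevelt 1986a). That procedure maintains a flow $x$ with supply vector $z$, labels the nodes as in Lemma 1, and restricts the choice in Step 2 to the labeled sinks. A labeled sink $t$ has $z+e^t\in Z$. An unlabeled one does not, since $y=z+e^t$ would violate (1). The procedure is therefore an execution of Algorithm I, and Theorem 1 applies to it.

## 3. Extensions

### Polymatroids

The original derivation obtains Theorem 1 from the corresponding statement for polymatroids. Our induction proves that statement as well. Let $v:2^T\to\mathbf N$ be nondecreasing and submodular, with $v(\varnothing)=0$, and redefine

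$$Z=\{z\in\mathbf N^T: z(A)\le v(A)\text{ for all }A\subseteq T\}.$$

Only Lemma 1 needs to be checked, and the standard argument with tight sets does this. Given $z\in Z$, call $A$ *tight* if $z(A)=v(A)$. If $A$ and $B$ are tight, then

$$z(A\cup B)=v(A)+v(B)-z(A\cap B)\ge v(A)+v(B)-v(A\cap B)\ge v(A\cup B),$$

so $A\cup B$ is tight. The union $U$ of all tight sets is thus tight, which gives (1) for every $y\in Z$. For $j\notin U$, integrality gives $z+e^j\in Z$. The last two sentences of the proof of Lemma 1 now apply, with the sinks outside $U$ as the labeled ones. Hence Theorem 1 holds for this $Z$.

### Local Optima

Call $z^*\in Z$ a *local optimum* if it is at least as good as every feasible vector of the form $z^*-e^i$, $z^*+e^j$ or $z^*+e^j-e^i$. Let (R1′) and (R2′) denote (R1) and (R2) with $<_R$ in place of $\le_R$ throughout. The second theorem of Federgruen and Groenevelt (1986a) follows from the same induction, for networks and polymatroids alike.

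**Theorem 2** (Federgruen and Groenevelt). *If the complete order $\ge_R$ satisfies (R1), (R2), (R1′) and (R2′), then every local optimum is a global optimum.*

**Proof.** Let $z^*$ be a local optimum and $m=|z^*|$. If $z\in Z$ and $z+e^t\le z^*$, then Lemma 1 with $y=z^*$ and $w=z^*-e^t$ gives $z+e^t\in Z$. By induction from $0$, every vector of $\mathbf N^T$ below $z^*$ is feasible.

Starting from $z^0=0$, define $z^{k+1}=z^k+e^t$ for $k<m$, where $t$ is a best choice among the sinks with $z^k_t<z^*_t$. Then $z^m=z^*$, and we put $z^k=z^*$ for $k>m$. The proof of Theorem 1 applies to this feasible sequence once we verify (2). For $k\ge m$, (2) follows from local optimality. So let $k<m$, and write $z=z^k$ and $z^{k+1}=z+e^t$.

If $z+e^t<_R z$, then (R1′) with $a=z^*-e^t-z$ gives $z^*<_R z^*-e^t$. This contradicts local optimality.

Suppose next that $z+e^t<_R z+e^j$ for some $j$ with $z+e^j\in Z$. The choice of $t$ forces $z_j=z^*_j$. Starting from $z+e^j$, add units by Lemma 1, with $y=z^*$ and $w$ the current vector, until the total is $m$. The resulting feasible vector lies between $z+e^j$ and $z^*+e^j$. It therefore equals $z^*+e^j-e^i$ for some $i$ with $z_i<z^*_i$.

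The choice of $t$ now gives $z+e^i\le_R z+e^t<_R z+e^j$. The vector $a=z^*-e^i-z$ is nonnegative and has $a_j=0$, so (R2′) yields $z^*<_R z^*+e^j-e^i$. This again contradicts local optimality, and (2) follows. ∎
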